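# A Note on the Exact Blocking Time of Dynamic Self-Suspending Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This report gives an exact schedulability test for constrained-deadline sporadic tasks with dynamic self-suspension under preemptive fixed-priority scheduling on one processor. The test replaces the blocking term of Jane W. S. Liu by a recursively defined term that depends on one phase per higher-priority task. If the higher-priority tasks meet their deadlines, it yields the exact worst-case response time of a task whenever that value is at most the period. The known blocking-based, jitter-based and unifying bounds can exceed this value by a factor $\Omega(\sqrt n)$ for $n$ tasks. For integer parameters, deciding schedulability is fixed-parameter tractable in $n$. It is also strongly coNP-hard, even with implicit deadlines, rate-monotonic priorities and only one self-suspending task.

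## 1 Introduction

Chen, Huang and Nelissen [3] proved that treating self-suspension as blocking, as proposed by Liu [14, pp. 164–165], gives a safe response time bound. This report strengthens their theorem from an upper bound to an exact characterization (Theorem 1). In the worst case, the higher-priority tasks are released periodically, defer their execution until the analyzed job arrives, and never suspend afterwards. Only their phases remain to be chosen. We then show that the earlier bounds can be far from the exact value (Theorem 2), and that no exact test runs in pseudo-polynomial time unless P = NP (Theorem 3).

We use the task model of [3]. There are $n$ sporadic tasks on one processor, scheduled preemptively with fixed priorities and indexed from the highest priority to the lowest. The releases of $\tau_i$ are at least $T_i$ apart, and its relative deadline is $D_i\le T_i$. Each job of $\tau_i$ executes for at most $C_i>0$ time units. It may suspend itself at any moment, in finitely many intervals of total length at most $S_i$. Time is continuous, and every schedule has a first release.

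A job is *pending* if it is released and unfinished and its predecessor from the same task has finished. A pending job is either suspended or ready, and it can be ready only if it has execution left. The processor always executes the highest-priority ready job. The worst-case response time $R_i$ is the supremum of the response times of the jobs of $\tau_i$ over all such schedules.

The tasks are analyzed in priority order. When analyzing $\tau_k$, we therefore assume that

$$R_i\le T_i\qquad\text{for all } i<k. \tag{A}$$

## 2 Suspension Time as Blocking Time and as Jitter

The theorem of [3] states that $R_k\le t$ for every $t\in(0,T_k]$ with

$$C_k+B_k+\sum_{i<k}\left\lceil \frac{t}{T_i}\right\rceil C_i\le t,\qquad B_k=S_k+\sum_{i<k}\min(C_i,S_i). \tag{1}$$

The strongest later bounds that we know for this model have the form

$$C_k+S_k+\sum_{i<k}\left\lceil \frac{t+\sum_{j=i}^{k-1}x_jS_j+(1-x_i)J_i}{T_i}\right\rceil C_i\le t. \tag{2}$$

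- The unifying framework of Chen, Nelissen and Huang [4] allows any $x\in\{0,1\}^{k-1}$ and uses the jitter $J_i=R_i-C_i$. It dominates Eq. (1), and it was extended to arbitrary deadlines and arrival curves in [10].
- Günzel, von der Brüggen and Chen [8] take $x=0$ and reduce the jitter to $J_i=R_i-R_i^-$. Here $R_i^-$ is the least nonnegative solution of $t=C_i+\sum_{j<i}\lfloor t/T_j\rfloor C_j$.

In practice, $R_i$ is replaced by an upper bound in these formulas. The tests are only sufficient. An exact test is known for synchronous periodic tasks with harmonic periods [9]. To our knowledge, no exact response time analysis was known for the sporadic model; see [5] for a review of the area.

Fixed-priority schedulability is weakly NP-hard even without suspension [6]. Chen [2] proved strong coNP-hardness when the lowest-priority task follows a fixed *segmented* suspension pattern. That reduction does not apply here, because dynamic suspension of the lowest-priority task is equivalent to computation.

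Several ingredients below come from earlier work. Counting the suspension of $\tau_k$ as computation is standard [3]. Jobs that suspend whenever they would get the processor underlie the necessary conditions in [2, 11]. Release offsets serve as search variables in the analysis of segmented tasks in [15]. The suspension-free recursion in Corollary 2 is a version with phases of that of Bini and Buttazzo [1]. The new step is a monotone recursion showing that, for given phases, one suspension behavior maximizes the unfinished work at all times and all priority levels simultaneously.

## 3 Our Exact Analysis

Call a time instant *$i$-free* if none of $\tau_1,\dots,\tau_i$ executes at it. Let $F_i(s,t)$ be the amount of $i$-free time in $[s,t)$. At an $(i-1)$-free instant, a pending job of $\tau_i$ either executes or is suspended. With

$$\rho_i(f)=\max\{0,\ \min\{C_i,\ C_i+S_i-f\}\},$$

this gives the following property.

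**Property 1.** *A job of $\tau_i$ that is pending throughout $[s,t)$ has at most $\rho_i(F_{i-1}(s,t))$ execution left at $t$. A job of $\tau_i$ that is pending at $s$ finishes by $t$ if $F_{i-1}(s,t)\ge C_i+S_i$.*

A job of $\tau_i$ is *lazy* if it executes for $C_i$ in total and is suspended exactly during the first $S_i$ units of $(i-1)$-free time in which it is pending. A lazy job that becomes pending at $s$ has exactly $\rho_i(F_{i-1}(s,t))$ execution left at $t\ge s$.

Next, define

$$G_i(x,y)=x+\rho_i(x-y)=\max\{x,\ \min\{x+C_i,\ y+C_i+S_i\}\}.$$

The second expression gives the property on which the proof rests.

**Property 2.** *$G_i$ is nondecreasing in both arguments. Moreover, $G_i(x+c,y+c)=G_i(x,y)+c$ and $x\le G_i(x,y)\le x+C_i$.*

A *phase vector* $\varphi=(\varphi_1,\dots,\varphi_{k-1})$ assigns to $\tau_i$ the grid $\varphi_i+T_i\mathbb Z$. For real $t$, put

$$N_i(t)=\left\lceil\frac{t-\varphi_i}{T_i}\right\rceil,\qquad p_i(t)=\varphi_i+(N_i(t)-1)T_i .$$

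Thus $p_i(t)$ is the last grid point strictly before $t$. Define

$$L_0(t)=t,\qquad L_i(t)=G_i\bigl(L_{i-1}(t),\,L_{i-1}(p_i(t))\bigr)-N_i(t)\,C_i. \tag{3}$$

Our blocking time is $B_k(\varphi)=S_k+L_{k-1}(0)$. Let $R(\varphi)$ be the least $t>0$ such that

$$C_k+B_k(\varphi)+\sum_{i<k}\left\lceil\frac{t-\varphi_i}{T_i}\right\rceil C_i\le t, \tag{4}$$

and let $R(\varphi)=\infty$ if there is no such $t$. For $t>0$, the left side is a nondecreasing, left-continuous step function that is at least $C_k$. So if a solution exists, a least one exists, and it satisfies Eq. (4) with equality.

Adding $T_i$ to $\varphi_i$ lowers $N_i$ by one and raises every $L_j$ with $j\ge i$ by $C_i$. This leaves Eq. (4) unchanged. It therefore suffices to consider $\Phi=\prod_{i<k}[0,T_i)$, and we put

$$R_k^*=\sup_{\varphi\in\Phi}R(\varphi).$$

The following lemma explains Eq. (3). In a given schedule, let $q_i(t)$ be the execution left at $t$ of the jobs of $\tau_1,\dots,\tau_i$ released strictly before $t$.

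**Lemma 1.** *Assume (A), and fix $\varphi$ and a time $z$. There is a schedule of $\tau_1,\dots,\tau_{k-1}$ in which all jobs are lazy, each task releases jobs at its grid points from some time before $z$ onwards, and*

$$q_i(t)=L_i(t)-t+\sum_{j\le i}N_j(t)C_j,\qquad F_i(s,t)=L_i(t)-L_i(s) \tag{5}$$

*for all $i<k$ and $z\le s\le t$. In particular, every $L_i$ is nondecreasing.*

**Proof.** Put $z_{k-1}=z$ and $z_{i-1}=p_i(z_i)$. In priority order, let $\tau_i$ release a lazy job at each of its grid points from $z_{i-1}$ onwards. By (A), each job finishes by the next release of its task.

We prove Eq. (5) for $z_i\le s\le t$ by induction on $i$. The case $i=0$ is trivial. For $i\ge1$ and $t\ge z_i$, let $p=p_i(t)\ge z_{i-1}$. Among the jobs of $\tau_i$ released before $t$, only the one released at $p$ can have execution left. It is lazy, so

$$q_i(t)=q_{i-1}(t)+\rho_i\bigl(L_{i-1}(t)-L_{i-1}(p)\bigr).$$

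The induction hypothesis and Eq. (3) give the first identity. The execution of $\tau_1,\dots,\tau_i$ in $[s,t)$ equals

$$q_i(s)+\sum_{j\le i}(N_j(t)-N_j(s))C_j-q_i(t).$$

Subtracting this from $t-s$ gives the second identity. Since $z$ is arbitrary, $L_i$ is nondecreasing everywhere. ∎

**Theorem 1.** *Assume (A). Then $R_k\ge R_k^*$, with equality whenever $R_k^*\le T_k$. Consequently, $\tau_k$ always meets its deadline if and only if, for every $\varphi\in\Phi$, Eq. (4) holds for some $t\in(0,D_k]$.*

**Proof.** The proof has three steps. We first bound the higher-priority work left over when a job of $\tau_k$ arrives. We then bound the response time of that job. Finally, we construct schedules that attain the bound.

**Step 1: Bounding the unfinished work**

Take any schedule and any job $J$ of $\tau_k$ that is pending from its release. Shift time so that $J$ is released at $0$.

For $i<k$, number the jobs of $\tau_i$ released before $0$ backwards by $-1,-2,\dots$, and the others by $0,1,\dots$. Let $r_{i,j}$ be the release time of job $j$. Put $\varphi_i=\max\{0,\,r_{i,-1}+T_i\}$, or $\varphi_i=0$ if there is no job $-1$. Then $\varphi\in\Phi$, and

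$$r_{i,j}\le\varphi_i+jT_i\quad(j<0),\qquad r_{i,j}\ge\varphi_i+jT_i\quad(j\ge0). \tag{6}$$

For $t\le0$, let $X_i(t)$ be $t$ plus the execution left at $t$ of all negatively numbered jobs of $\tau_1,\dots,\tau_i$. A job that is not yet released at $t$ counts with its whole actual execution time. Only negatively numbered jobs of these tasks execute before $0$, so

$$F_i(s,t)=X_i(t)-X_i(s)\qquad(s\le t\le0). \tag{7}$$

We claim that $X_i(t)\le L_i(t)$ for all $t\le0$ and $i<k$.

*Basic step.* We have $X_0(t)=t=L_0(t)$.

*Induction step.* Fix $t\le 0$, and let $N=N_i(t)\le0$ and $p=p_i(t)$. The negatively numbered jobs of $\tau_i$ fall into three groups.

- Jobs $j\le N-2$ finish by $r_{i,j}+T_i\le p$, by (A) and Eq. (6). They contribute nothing.
- Jobs $N\le j\le-1$ contribute at most $-NC_i$ in total.
- Job $N-1$, if it exists, is released by $p$. If it has execution left at $t$, it is pending throughout $[p,t)$. By Property 1 and Eq. (7), it contributes at most $\rho_i(X_{i-1}(t)-X_{i-1}(p))$.

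Adding these contributions to $X_{i-1}(t)$, and then using Property 2 and the induction hypothesis, gives

$$X_i(t)\le G_i\bigl(X_{i-1}(t),X_{i-1}(p)\bigr)-NC_i\le G_i\bigl(L_{i-1}(t),L_{i-1}(p)\bigr)-NC_i=L_i(t).$$

**Step 2: Bounding the response time**

By Step 1, the higher-priority jobs released before $0$ have at most $L_{k-1}(0)$ execution left at $0$. By Eq. (6), task $\tau_i$ releases at most $N_i(t)$ jobs in $[0,t)$. Hence, for $t>0$,

$$F_{k-1}(0,t)\ge t-L_{k-1}(0)-\sum_{i<k}N_i(t)C_i.$$

Suppose that $R_k^*\le T_k$. At $t=R(\varphi)$, the right side is at least $C_k+S_k$. By Property 1, $J$ finishes by $R(\varphi)\le R_k^*\le T_k$. The next job of $\tau_k$ is therefore also pending from its release. Induction over the jobs of $\tau_k$, starting with the first, yields $R_k\le R_k^*$.

**Step 3: Attaining the bound**

Fix any $\varphi\in\Phi$ and take the schedule of Lemma 1 with $z=0$. Keep all releases, and keep the schedule before time $0$. From time $0$ onwards, let no higher-priority job be suspended. This is allowed because it only shortens suspensions. Since $N_i(0)=0$ for all $i$, Eq. (5) gives $q_{k-1}(0)=L_{k-1}(0)$.

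Release one lazy job of $\tau_k$ at $0$. If it never finishes, then $R_k=\infty$. Otherwise, let $f$ be its finishing time, so that $F_{k-1}(0,f)=C_k+S_k$. The job executes just before $f$, when no higher-priority job is suspended. Thus all higher-priority work released before $f$ is complete, and

$$f=C_k+S_k+L_{k-1}(0)+\sum_{i<k}N_i(f)C_i.$$

So $f$ satisfies Eq. (4), and $R_k\ge f\ge R(\varphi)$. Taking the supremum gives $R_k\ge R_k^*$. ∎

*Remark.* The theorem is unchanged if a job must execute for a positive time before each suspension. Give each lazy job such short executions, of total length at most $\eta$. Its remaining execution is then at least the lazy value minus $\eta$. By Property 2, the induction of Lemma 1 gives $q_i(t)+t-\sum_{j\le i}N_j(t)C_j\ge L_i(t)-i\eta$. Hence the finishing time in Step 3 satisfies Eq. (4) up to an additive $k\eta$. The left side of Eq. (4) is lower semicontinuous, so every limit point of these finishing times as $\eta\to0$ is at least $R(\varphi)$.

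**Corollary 1.** *If all task parameters are integers, then $R_k^*$ is attained by an integer phase vector.*

**Proof.** Fix $\varphi$, and put $b=L_{k-1}(0)$, $\theta=\lceil b\rceil-b$ and $\psi(x)=\lfloor x+\theta\rfloor$. The map $\psi$ commutes with maxima, minima and the addition of integers. Let $\varphi_i'=\psi(\varphi_i)$, and mark all quantities for $\varphi'$ by a prime.

We show by induction on $i$ that $L_i'(\psi(t))\ge\psi(L_i(t))$ for all $t$. This is clear for $i=0$. For $i\geq 1$, let $N=N_i(t)$ and $p=p_i(t)$, so that $\psi(p)\le\psi(t)\le\psi(p)+T_i$.

- If $\psi(p)<\psi(t)$, then $N_i'(\psi(t))=N$ and $p_i'(\psi(t))=\psi(p)$. The claim follows from Eq. (3) and the monotonicity of $G_i$.
- If $\psi(p)=\psi(t)$, then $N_i'(\psi(t))=N-1$. The bounds $x\le G_i(x,y)\le x+C_i$ give $L_i'(\psi(t))\ge\psi(L_{i-1}(t))+C_i-NC_i\ge\psi(L_i(t))$.

Since $\psi(0)=0$, we obtain $L'_{k-1}(0)\ge b+\theta$. If $t=R(\varphi')$ is finite, it is a positive integer, and so $N_i'(t)=N_i(t-\theta)$. Then $t-\theta>0$ satisfies Eq. (4) for $\varphi$. Hence $R(\varphi)\le R(\varphi')$. Modulo the periods, there are only finitely many integer phase vectors. ∎

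**Corollary 2.** *Assume (A) and integer parameters, and let $I$ be the input length. Whether $R_k\le D_k$ can be decided in polynomial space, and also in time $h(k)\cdot I^{O(1)}$ for a computable function $h$. The same holds for computing $R_k$ when $R_k\le T_k$.*

**Proof.** Let $E_i$ be the function $L_i$ computed with all suspension times set to zero. Removing suspensions preserves (A), so $E_i$ is nondecreasing by Lemma 1. Equation (3) then reads

$$E_i(t)=\max\{E_{i-1}(t),\ E_{i-1}(p_i(t))+C_i\}-N_i(t)C_i.$$

Put $M_i(s)=s-\sum_{j\le i}N_j(s)C_j$. Property 2 gives $M_i\le E_i$ and $M_i\le L_i$. We claim that

$$E_i(t)=\max_{s\le t}M_i(s).$$

The inequality "$\ge$" follows from the monotonicity of $E_i$. The inequality "$\le$" follows by induction on $i$, because $N_i(s)\le N_i(t)$ for $s\le t$ and $N_i(s)\le N_i(t)-1$ for $s\le p_i(t)$.

Equation (4) at time $s$ says that $M_{k-1}(s)\ge C_k+S_k+L_{k-1}(0)$. No $s\le0$ satisfies this, since then $M_{k-1}(s)\le L_{k-1}(s)\le L_{k-1}(0)$. By Theorem 1 and Corollary 1, for every integer $0<d\le T_k$,

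$$R_k>d\iff \exists\,\varphi\in\Phi\cap\mathbb Z^{k-1}:\quad E_{k-1}(d)-L_{k-1}(0)\le C_k+S_k-1. \tag{8}$$

Enumerating $\varphi$ and evaluating Eq. (3) depth-first takes polynomial space.

For the time bound, unfold the two recursions in Eq. (8) into binary trees. They have fewer than $2^k$ inner nodes in total. For a node of level $i$ with argument $t$, introduce an integer variable $N$ constrained by

$$\varphi_i+(N-1)T_i+1\le t\le\varphi_i+NT_i.$$

The children of this node have the arguments $t$ and $\varphi_i+(N-1)T_i$. At each node, choose one of the three linear pieces of $\rho_i$, and add the linear constraints under which that piece applies.

Condition (8) thereby becomes a disjunction of at most $3^{2^k}$ integer linear programs, each with at most $2^k+k$ variables. Feasibility of an integer linear program with $v$ variables is decidable in time $v^{O(v)}$ times a polynomial in its size [12, 13]. Binary search on $d$ gives $R_k$. ∎

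The recursion also shows where Liu's term comes from. Raising the suspension time from $0$ to $S_i$ raises $G_i$ by at most $\min(C_i,S_i)$. By Property 2, the unfinished work $L_{k-1}(0)$ thus exceeds its suspension-free value by at most $\sum_{i<k}\min(C_i,S_i)$.

As an illustration, consider three tasks with $D_i=T_i$:

- $T_1=4,\ C_1=2,\ S_1=0$,
- $T_2=5,\ C_2=1,\ S_2=1$,
- $T_3=6,\ C_3=1,\ S_3=0$.

Here $R_1=2$ and $R_2=4$. For $\tau_3$, the least solution of Eq. (1) is $8$, and that of Eq. (2) is $7$ for every $x$ and both jitter terms. All these tests reject the task set. The values of $R(\varphi)$ are as follows.

| | $\varphi_2=0$ | $\varphi_2=1$ | $\varphi_2=2$ | $\varphi_2=3$ | $\varphi_2=4$ |
|---|---|---|---|---|---|
| $\varphi_1=0$ | 4 | 4 | 4 | 3 | 4 |
| $\varphi_1=1$ | 4 | 1 | **5** | **5** | 4 |
| $\varphi_1=2$ | 2 | 1 | 2 | 2 | 2 |
| $\varphi_1=3$ | 3 | 3 | 2 | 3 | 3 |

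Hence $R_3=5$, and the set is schedulable. For $\varphi=(1,2)$, both higher-priority tasks release a job at $-3$. Task $\tau_1$ executes in $[-3,-1)$, and $\tau_2$ suspends in $[-1,0)$. Then $\tau_2,\tau_1,\tau_2,\tau_3$ execute in $[0,1),[1,3),[3,4),[4,5)$, respectively. Although $\tau_1$ never suspends, releasing it together with $\tau_3$ is not the worst case.

## 4 Pessimism of the Existing Tests

By Theorem 1, our test accepts every task set accepted by any safe test for this model. We now show that the gap to the bounds of Section 2 is unbounded, even if those bounds use the exact values $R_i$.

**Theorem 2.** *For an integer $m\ge1$, consider $n=m^2+1$ tasks with $C_i=S_i=1$ and $D_i=T_i=(m+1)^2$. This task set is schedulable, so $R_n\le(m+1)^2$. For $k=n$, every positive solution of Eq. (1), and of Eq. (2) with any $x$ and either jitter term, satisfies*

$$t\ge\frac{m^4}{4m+2}.$$

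*In particular, $t/R_n=\Omega(\sqrt n)$.*

**Proof.** Write $T=(m+1)^2$.

**Step 1: The task set is schedulable**

Suppose that $\tau_1,\dots,\tau_j$ meet their deadlines, where $0\le j\le m^2$. To analyze $\tau_{j+1}$, fix an integer $\varphi\in\Phi$ and take the schedule of Lemma 1 with $z=0$. All its events occur at integer times. Let $Y$ be the set of $t\in\{1,\dots,T\}$ for which $[t-1,t)$ is $j$-free. Induction on Eq. (3) gives $L_i(t+T)=L_i(t)+T-i$. Hence $|Y|=T-j\ge2m+1$.

Suppose that $\tau_i$ contributes to $q_j(t)$ for some $t\in Y$. Then its lazy job is suspended in $[t-1,t)$, so this is the first $(i-1)$-free slot after its release. That is,

$$L_{i-1}(t)-1=L_{i-1}(t-1)=L_{i-1}(p_i(t)).$$

For each grid point $p$ of $\tau_i$, this condition holds for at most one integer $t\in(p,p+T]$. It is also invariant under $t\mapsto t+T$. So it holds for at most one $t\in Y$, and therefore

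$$\sum_{t\in Y}q_j(t)\le j\le m^2.$$

Among the $m$ largest elements of $Y$, there is thus one with $q_j(t)\le m$. For this $t$, we have $F_j(0,t)\ge m+2$. Equation (5) gives

$$t-\sum_{i\le j}N_i(t)=L_j(0)+F_j(0,t)-q_j(t)\ge L_j(0)+2,$$

which is Eq. (4) with $t\le T$. By Theorem 1 and Corollary 1, $\tau_{j+1}$ meets its deadline.

**Step 2: The existing bounds are large**

Release all tasks together, let $\tau_1,\dots,\tau_{i-1}$ run without suspension, and let $\tau_i$ be lazy. This shows that $R_i\ge i+1$. Since $R_i^-=C_i=1$, both jitter terms satisfy $J_i\ge i$.

The terms added to $t$ in the numerators of Eq. (2) therefore sum to at least

$$\sum_{j=1}^{m^2}jx_j+\sum_{i=1}^{m^2}i(1-x_i)\ge \frac{m^4}{2}.$$

Dropping the ceilings gives $Tt\ge m^2t+m^4/2$, that is, $t\ge m^4/(4m+2)$. Equation (1) gives $Tt\ge m^2t+m^2T$, which implies the same inequality. ∎

## 5 Hardness of the Exact Analysis

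Our test takes exponential time in general. The next theorem shows that no exact test is pseudo-polynomial unless P = NP.

**Theorem 3.** *Deciding whether a task set with integer parameters is schedulable is strongly coNP-hard. This holds even if $D_i=T_i$ for all tasks, the priorities are rate-monotonic, and only one task suspends.*

**Proof.** Vertex cover is NP-complete on graphs of maximum degree three [7]. Take such a graph with $\nu$ vertices, none of them isolated, and edges $e_1,\dots,e_m$. Let $\kappa\le\nu$ be the bound on the size of the cover. We construct a task set that can miss a deadline if and only if the graph has a vertex cover of size at most $\kappa$.

Each vertex becomes a small task with two useful phases. With one phase, it delays the suspending task before the analyzed job arrives. With the other, it delays the analyzed job at the checkpoints of its incident edges.

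**Step 1: Constructing the task set**

Let $\pi_1>\dots>\pi_m$ be the first $m$ primes. Put

$$a_v=\prod_{j:\,v\in e_j}\pi_j,\quad A=\max_v a_v,\quad g=6\nu A,\quad H=10gA^2,\quad P=H-4g,$$

$$T_v=\lceil H/a_v\rceil,\qquad W(t)=\sum_v\lceil t/T_v\rceil,\qquad S=P-\sum_va_v+\kappa .$$

Let $y_0=t_0=4H$ and $u_0=t_0-W(t_0)$. For $1\le j\le m$, let

$$y_j=(5+1/\pi_j)H,\qquad t_j=\lceil y_j\rceil+2g,\qquad u_j=t_j-W(t_j)+2.$$

The tasks are listed below in decreasing priority, with the vertex tasks ordered by period.

| Task | Execution time | Suspension time | Period and deadline |
|---|---|---|---|
| one per vertex $v$ | $1$ | $0$ | $T_v$ |
| $\sigma_0$ | $u_1-u_0$ | $S$ | $P+t_0-1$ |
| $\sigma_j$ for $1\le j<m$ | $u_{j+1}-u_j$ | $0$ | $t_j$ |
| $\tau_k$ | $2u_0-u_m$ | $0$ | $t_m$ |

One job from each of $\sigma_0,\dots,\sigma_{m-1},\tau_k$ requires $u_0$ in total. Adding a second job from each of $\sigma_0,\dots,\sigma_{j-1}$ gives $u_j$.

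Since $A\le\pi_1^3$, all numbers are polynomial in the size of the graph. The definitions give

$$H\ge40g,\quad 20g\le T_v\le H,\quad W(6H)\le g,\quad t_{j+1}-t_j>g,\quad 5H<t_1\le t_m<6H,$$

$$u_0\ge4H-g,\quad u_m-u_0\le1.5H+3g,\quad 0<S\le H,\quad 4.5H\le P+t_0-1<5H.$$

So all execution times are positive, and the priorities are rate-monotonic. Every vertex job finishes within $\nu$ time units. Equation (1) with $t=3H$ shows that every $\sigma_j$ has response time at most $3H$, because its left side is at most $(u_m-u_0)+S+g\le3H$. Only $\tau_k$ can therefore miss a deadline.

We use two arithmetic facts.

- **(F1)** For $0\le\ell\le6a_v$, we have $\ell H/a_v\le\ell T_v\le\ell H/a_v+g$.
- **(F2)** The time $y_0$ is a multiple of every $H/a_v$. For $j\ge1$, the time $y_j$ is a multiple of $H/a_v$ exactly when $v\in e_j$. For every $j\ge 0$, any multiple of $H/a_v$ other than $y_j$ is at distance at least $H/A^2=10g$ from $y_j$.

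**Step 2: A cover yields a deadline miss**

Let $Z$ be a cover with $|Z|\le\kappa$, and let all jobs use their full execution times. Put $\delta_v=a_vT_v-P$, which lies in $[4g,5g]$ by (F1).

- A vertex $v\in Z$ releases jobs at $\ell T_v$ for $\ell\ge1-a_v$.
- A vertex $v\notin Z$ releases jobs at $\delta_v+\ell T_v$ for $\ell\ge-a_v$.

Exactly $\sum_va_v-|Z|$ vertex jobs are released before $0$. Since $T_v\ge\delta_v+\nu$, all of them execute entirely within $[-P,0)$. The remaining time in that interval is $P-\sum_va_v+|Z|\le S$.

Release a job of $\sigma_0$ at $-P$ and suspend it during this remaining time. It then has all its execution left at $0$. Release its successor at $t_0-1$. Release each other $\sigma_j$ at $0$ and at $t_j$, and release $\tau_k$ at $0$. No job suspends after $0$.

By (F1) and (F2), the job of $v$ with index $\ell\ge0$ is released as follows.

- It is released by $t_j-g$ if $\ell H/a_v<y_j$, or if $\ell H/a_v=y_j$ with $j\ge1$ and $v\in Z$.
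- It is released at or after $t_j$ in all other cases.

The number of vertex releases in $[0,t_j)$ would be $W(t_j)$ if $Z$ contained every vertex. Hence it equals $W(t_0)$ for $j=0$. It is at least $W(t_j)-1$ for $j\ge1$, because $Z$ covers $e_j$.

Moreover, for $t<t_j$, fewer than $t_j-t$ vertex jobs are released in $[t,t_j)$. There are none if $t_j-t<g$, and otherwise there are at most $2\nu(t_j-t)/g$.

Let $d(t)$ be the total work that is left over at $0$ or released in $[0,t)$. For $0<t\le t_0-1$,

$$d(t)>u_0+W(t_0)-(t_0-t)=t.$$

For $t_0-1<t\le t_m$, take the least $j\ge1$ with $t\le t_j$. Then

$$d(t)\ge u_j+W(t_j)-1-(t_j-t)=t+1.$$

Since no job suspends after $0$, the finishing time $f$ of the job of $\tau_k$ satisfies $d(f)\le f$. Thus $f>t_m$, and the job misses its deadline.

**Step 3: A deadline miss yields a cover**

Take the first job of $\tau_k$ that misses its deadline in some schedule. Let time $0$ be the earliest time from which higher-priority tasks execute without interruption until the release of this job. Then

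$$C_k+\bigl(\text{higher-priority execution in }[0,t)\bigr)>t\qquad\text{for all }0<t\le t_m. \tag{9}$$

No higher-priority task executes just before $0$. So among these tasks, only $\sigma_0$ can have work left over at $0$. Each $\sigma_j$ with $j\ge1$ releases at most one job in $[0,t_j)$ and at most two in $[0,t_m)$.

If $\sigma_0$ had no work left over, the left side of Eq. (9) at $t_0$ would be at most $u_0+W(t_0)=t_0$. Hence a job $J$ of $\sigma_0$, released at some $r<0$, has execution $u_1-u_0-\lambda>0$ left at $0$, where $\lambda\ge0$. It has executed for at most $\lambda$. Since $r>-3H$ and the period of $\sigma_0$ is at least $4.5H$, at most one further job of $\sigma_0$ is released before $t_m$.

Equation (9) at $t_1$ gives $u_1-\lambda+W(t_1)>t_1$, that is, $\lambda<2$. The successor of $J$ must be released before $t_0-\lambda$. Otherwise, the left side of Eq. (9) at $t_0-\lambda$ would be at most $u_0-\lambda+W(t_0)=t_0-\lambda$. Hence $r<-(P-1+\lambda)$. Since $\lambda<2$, the time $r'=\max\{r,-P-1\}$ also satisfies $r'<-(P-1+\lambda)$.

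Job $J$ is pending throughout $[r',0)$, and it executes or is suspended there for at most $S+\lambda$. The vertex tasks therefore execute in $[r',0)$ for at least

$$-r'-S-\lambda>P-1-S=\sum_va_v-\kappa-1. \tag{10}$$

Let $Z$ be the set of vertices that release a job in $[0,3g)$. A vertex job that executes in $[r',0)$ is released after $-P-1-\nu\ge3g-H$. Each $v$ releases at most $a_v$ jobs in $(3g-H,\,3g)$. So the vertex execution in $[r',0)$ is at most $\sum_va_v-|Z|$. Together with Eq. (10), this gives $|Z|\le\kappa$.

Finally, suppose that an edge $e_j$ has no endpoint in $Z$. For an endpoint $v$, the number $\ell=y_ja_v/H$ is an integer by (F2). By (F1), $\ell T_v<t_j$, so $v$ contributes at least $\ell+1$ to $W(t_j)$. Its actual releases in $[0,t_j)$ all lie in $[3g,t_j)$, an interval of length at most $y_j\le\ell T_v$. There are thus at most $\ell$ of them.

This holds for both endpoints, so the left side of Eq. (9) at $t_j$ is at most $u_j+W(t_j)-2=t_j$, a contradiction. Hence $Z$ is a vertex cover of size at most $\kappa$. ∎
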